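# How active can the jumps be before Brownian motion becomes undetectable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to 2 the jump activity index $\beta$ may be if a Brownian component of fixed size is to be detected from $n$ equally spaced observations of an Itô semimartingale on $[0,1]$. The jumps are stable-like with $\beta\in[3/2,2)$, the coefficients are bounded, and the small jumps contribute a quadratic variation of order one. A test that is uniformly consistent over $\beta\le\beta_n$ exists if and only if $n^{1/4}(2-\beta_n)\to\infty$. If the volatility and the jump intensities move by $O(n^{-H})$ between observations, with $H<1/3$, the exponent $1/4$ becomes $(1+H)/4$. For testing symmetric stable processes against Brownian motion plus a symmetric stable process, we compute the limiting power envelope when $2-\beta$ is at most of order $(\log n/n)^{1/3}$.

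## 1. Introduction

This paper determines how far tests for the presence of a Brownian motion can be pushed when the jumps are very active. The setting is that of Aït-Sahalia and Jacod [1]. A process $X$, typically a log-price, is an Itô semimartingale whose small jumps resemble those of a stable process of index $\beta$, up to a random intensity. It is recorded at the times $i/n$, and one must decide whether it has a continuous martingale part.

For the null hypothesis that this part is absent, the test of [1] needs an a priori bound $\beta\le\beta_0<2$. Its authors explain that some restriction is to be expected, since the compensated small jumps come to resemble a Brownian path as $\beta$ approaches 2. Their cutoff is proportional to $n^{-\varpi}$ with $\varpi<(2-\beta_0)/(3\beta_0)$, so it no longer tends to 0 when $(2-\beta_0)\log n$ is bounded. How close to 2 can $\beta_0$ really be?

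We show that the answer is polynomial in $n$. Take the jump structure of [1] with $\beta\ge3/2$ and bounded coefficients, normalized so that the quadratic variation stays of order one. Then the frontier lies at $2-\beta\asymp n^{-1/4}$. Above it, an explicit test detects a Brownian component of fixed size, and its level tends to 0 without any bound $\beta_0$. Below it, Brownian motion plus a stable process cannot be told from a pure jump martingale of almost constant intensity.

Regularity of the coefficients raises the exponent continuously from $1/4$ to $1/3$, and no further. In the symmetric Lévy model we obtain the exact limiting power at the scale $(\log n/n)^{1/3}$.

Other tests for a continuous component are due to [4] and [18]. The tests of [10] and [11] allow jumps of infinite variation under the null hypothesis that the component is present. All of these are analyzed for a fixed index. The statistic of [11] diverges under the alternative at a rate of at most $n^{(2-\beta)/2}$, and its simulated power at $\beta=1.9$ is about 8% at the 5% level.

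When only a bound on the activity is assumed, Reiß [16] detects a Brownian variance of order $(n\log n)^{-(2-\beta)/\beta}$ in a Lévy process. For estimating the integrated volatility under such a bound, Jacod and Reiß [7] prove the lower bound $(n\log n)^{-(2-\beta)/2}$, which Liu [12] raises to $n^{-(2-\beta)/2}$. Each of these rates degenerates when $2-\beta$ is of order $1/\log n$. With no restriction on the jumps, uniform testing is impossible [15]. As far as we know, neither a test that is consistent below the logarithmic scale nor a lower bound that locates the frontier has been given before.

The exponent $1/4$ has a simple explanation. Write $\varepsilon=2-\beta$. The quadratic variation truncated at $u$ is close to $C+Au^\varepsilon$, where $C$ is the integrated volatility. To recover $C$ one needs the second derivative of this curve in $\log u$, which is of order $\varepsilon^2$. Its sampling error is $u\sqrt\varepsilon$. Coefficients that react to a jump before the next observation can distort it by $\varepsilon/(nu^2)$. Both errors can be made small relative to $\varepsilon^2$ exactly when $n\varepsilon^4$ is large.

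Several of our tools are borrowed. Extrapolation in the cutoff is the debiasing device of [9] and [3], and smooth cutoffs with a vanishing moment appear in [2]. Choosing a speed to produce given marginal laws goes back to [6]. For Lévy processes it is done through a Poisson equation in [5], and [12] uses jumps that react to the price in a lower bound. The Gaussian core and Pareto tail of a stable law near the normal, and the resulting logarithm in its Fisher information, are described in [14] and [13].

Section 2 sets out the model. Section 3 states the results, and Section 4 contains the proofs.

## 2. The model

We observe an Itô semimartingale $X$ at the times $i\Delta_n$, $0\le i\le n$, where $\Delta_n=1/n$. Its increments are denoted by $\Delta_i^nX$. Relative to the truncation function $x1_{\{|x|\le1\}}$, it has drift $b_t$, spot variance $c_t=\sigma_t^2$ and jump compensator $dt\,F_t(dx)$. A constant $L\ge3$ is fixed throughout, and $\varepsilon=2-\beta$.

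**Assumption 1.** We have $\beta\in[3/2,2)$, $|b_t|\le L$ and $c_t\le L$. Moreover $F_t=F'_t+F''_t$ is a sum of two measures with

$$
F'_t(dx)=\frac{\varepsilon\,(1+|x|^{\beta/2}f(t,x))}{|x|^{1+\beta}}\Big(a_t^+1_{\{0<x\le z_t^+\}}+a_t^-1_{\{-z_t^-\le x<0\}}\Big)dx,\qquad \int(|x|^{1/2}\wedge1)F''_t(dx)\le L .
$$

The coefficients are predictable and satisfy $a_t^\pm\ge0$, $a_t:=a_t^++a_t^-\le L$, $1/L\le z_t^\pm\le1$ and $|f|\le L$.

This is the jump structure of [1], with a constant bound in place of a locally bounded process. The exponents $\beta/2$ and $1/2$ cover all the residual terms allowed in Theorem 6 of that paper. We have put the factor $\varepsilon$ where [1] has $\beta$. With this normalization $a_t$ is comparable to the spot variance of the small jumps, which would otherwise explode as $\beta\to2$.

**Assumption 2.** For a given $H\ge0$, each of the processes $V=c,a^+,a^-$ satisfies $|V_t-V_s|\le L\Delta_n^H$ whenever $|t-s|\le\Delta_n$.

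For $H=0$ this follows from Assumption 1, and that is the case corresponding to [1]. For $H>0$ it holds when the coefficients are $H$-Hölder with constant $L$. We denote by $\mathcal S_n(\beta,H)$ the class of processes, on arbitrary filtered spaces, that satisfy both assumptions.

## 3. The detection frontier

### 3.1. The hypotheses to be tested

Set $C=\int_0^1c_t\,dt$ and $A=\int_0^1a_t\,dt$. As in [1], the hypotheses are properties of the path:

$$
\Omega^{noW}=\{C=0,\ A\ge1/L\},\qquad \Omega^W=\{C\ge1/L,\ A\ge1/L\}.
$$

For $\varepsilon_n\in(0,1/2]$, the smallest attainable sum of the two error probabilities is

$$
\mathcal E_n(\varepsilon_n,H)=\inf_{\mathcal C}\Big(\sup_X\mathbb P(\mathcal C\cap\Omega^{noW})+\sup_X\mathbb P(\mathcal C^c\cap\Omega^W)\Big).
$$

The infimum is over all critical regions based on the observations, possibly randomized. The suprema are over $X\in\mathcal S_n(\beta,H)$ with $3/2\le\beta\le2-\varepsilon_n$. Ignoring the data gives the value 1.

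### 3.2. The building blocks

For $0\le H<1/3$, put

$$
r_n=\Delta_n^{(1+H)/4},\qquad u_n=r_n^{3/2},\qquad \kappa_n=\Delta_n/u_n^2=\Delta_n^{(1-3H)/4},
$$

and let $m$ be the smallest integer with $m\ge(1+H)/(1-3H)$. When $H=0$ we have $r_n=n^{-1/4}$, $u_n=n^{-3/8}$ and $m=1$.

Fix a smooth probability density $w$ with compact support in $(0,1)$, and define

$$
\vartheta=\prod_{j=1}^{2m-1}\Big(1-\frac1j\frac d{ds}\Big)w,\qquad M(z)=\int\vartheta(s)e^{zs}ds=\prod_{j=1}^{2m-1}\Big(1+\frac zj\Big)\int w(s)e^{zs}ds .
$$

Then $M(0)=1$, $M\ge1$ on $[0,1/2]$, and $M$ vanishes at $-1,\dots,-(2m-1)$. Let

$$
g_0(x)=x^2\int_{\log|x|}^\infty\vartheta(s)\,ds,\qquad g_1(x)=x^2\vartheta(\log|x|),\qquad g_2(x)=-x^2\vartheta'(\log|x|).
$$

These functions are even, smooth and compactly supported. On $[-1,1]$ we have $g_0(x)=x^2$ and $g_1=g_2=0$. The substitution $x=e^s$ and an integration by parts give

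$$
\int_0^\infty g_k(x)x^{z-3}dx=z^{k-1}M(z)\qquad(z>0\text{ if }k=0).\tag{1}
$$

Our statistics are

$$
B_k=u_n^2\sum_{i=1}^ng_k(\Delta_i^nX/u_n),\qquad \widehat C_n=B_0-\frac{B_1^2}{B_2},
$$

with $\widehat C_n=B_0$ if $B_2=0$. Thus $B_0$ is a smoothly truncated quadratic variation, and $B_1$ and $B_2$ are its first two derivatives in $\log u_n$. None of them depends on $\beta$.

### 3.3. Testing above the frontier

We first bound the estimation error, uniformly in $\beta$.

**Theorem 1.** *Let $0\le H<1/3$. There is a constant $K$ such that, for all $n$, $\beta\in[3/2,2)$, $X\in\mathcal S_n(\beta,H)$ and $\delta\in(0,1]$,*

$$
\mathbb P\big(|\widehat C_n-C|>\delta,\ A\ge1/L\big)\le\frac K\delta\Big(\sqrt{\kappa_n}+\frac{r_n}{2-\beta}\Big).
$$

The statistic $B_2$ also reveals when $\beta$ is too close to 2 for $\widehat C_n$ to be trusted. Given any sequence $\ell_n\to\infty$, we therefore reject the absence of a Brownian motion on

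$$
\mathcal C_n=\{\widehat C_n>1/(2L),\ B_2\ge\ell_nr_n^2\}.
$$

**Theorem 2.** *Let $0\le H<1/3$. Then $\mathbb P(\mathcal C_n\cap\Omega^{noW})\to0$ uniformly over $X\in\mathcal S_n(\beta,H)$ and all $\beta\in[3/2,2)$. Moreover $\mathbb P(\mathcal C_n^c\cap\Omega^W)\to0$ uniformly over $X\in\mathcal S_n(\beta,H)$ and $3/2\le\beta\le2-\ell_nr_n$.*

### 3.4. Indistinguishable models below the frontier

We say that a Lévy process $X$ has exponent $\Psi$ if $\mathbb Ee^{i\xi X_t}=e^{-t\Psi(\xi)}$. For $\rho\in(0,1)$, let $X^1$ be the Lévy process with exponent

$$
\Psi_1(\xi)=\tfrac12\rho\,\xi^2+\tfrac12(1-\rho)|\xi|^{2-\varepsilon}.\tag{2}
$$

For small $\varepsilon$, its Brownian part supplies approximately the fraction $\rho$ of the quadratic variation. By a Lévy process *run at speed* $\tau_t$ we mean a semimartingale whose coefficients $(b_t,c_t,F_t)$ are those of the Lévy process multiplied by the predictable process $\tau_t$.

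**Theorem 3.** *Let $0\le H<1/3$ and $\rho\in(0,1)$, and let $\varepsilon$ depend on $n$ with $\varepsilon/r_n\to0$. For large $n$ there are a symmetric stable process $X^0$, of index $2-(1-\rho+o(1))\varepsilon$, and two martingales $\widetilde X^0,\widetilde X^1$ such that, for $j=0,1$ and a constant $K$:*

1. *$\widetilde X^j$ is $X^j$ run at a speed satisfying $\sup_t|\tau_t-1|\le K\Delta_n^H\varepsilon/r_n$;*
2. *the total variation distance between the laws of the observations of $\widetilde X^j$ and of $X^{1-j}$ is at most $K(\varepsilon/r_n)^{3/2}$.*

A vanishing change of speed can thus hide, or simulate, a Brownian component that carries any fixed fraction $\rho<1$ of the quadratic variation. The construction matches Theorem 1 with no logarithmic gap.

**Theorem 4.** *(i) Let $0\le H<1/3$. Then*

$$
\mathcal E_n(\varepsilon_n,H)\to0\quad\Longleftrightarrow\quad n^{(1+H)/4}\varepsilon_n\to\infty ,
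$$

*and $\mathcal E_n(\varepsilon_n,H)\to1$ if $n^{(1+H)/4}\varepsilon_n\to0$.*

*(ii) Let $H\ge1/3$. Then $\mathcal E_n(\varepsilon_n,H)\to0$ if $\varepsilon_n\ge n^{-1/3+\delta}$ for some $\delta>0$ and all large $n$, and $\mathcal E_n(\varepsilon_n,H)\to1$ if $\varepsilon_n=o((\log n/n)^{1/3})$.*

**Remark 1.** Each pair in Theorem 3 contains a Lévy process. The pair $(\widetilde X^0,X^1)$ shows that the frontier in (i) does not move if the volatility is required to be an Itô semimartingale, or even constant. The pair $(X^0,\widetilde X^1)$ shows that it does not move if the null hypothesis is reduced to symmetric stable processes. These examples depend on $n$, and their speeds depend on the increment since the last observation.

### 3.5. The power envelope for Lévy processes

When both hypotheses consist of Lévy processes, the constant can be found as well. Fix $\alpha\in(0,1)$, and define $z_\alpha$ by $\Phi(z_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function. Consider all tests based on the $n$ increments that reject with probability at most $\alpha$ under every symmetric stable process, of any scale and any index in $(0,2)$. Let $\Pi_n$ be the supremum of their powers against the process (2).

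**Theorem 5.** *Let $\rho\in(0,1)$, and let $\varepsilon\to0$ in such a way that $n\varepsilon^3/\log(1/\varepsilon)\to h\in[0,\infty)$. Then*

$$
\Pi_n\to\Phi\Big(\frac\rho4\sqrt{(1-\rho)h}-z_\alpha\Big).
$$

**Remark 2.** The limit is largest at $\rho=2/3$. It returns to $\alpha$ as $\rho\to1$, since Brownian motion is itself a limit of stable processes. The tests that we use to approach the envelope depend on the alternative.

## 4. Technical results

Below, $K$ is a constant that may vary. It may depend on $L,H,w,\rho$ and on fixed auxiliary numbers and functions, but never on $n$, $\beta$ or $X$. We use the classical formula

$$
\tfrac12|\xi|^{2-z}=\gamma(z)\int(1-\cos\xi x)|x|^{z-3}dx,\qquad \gamma(z)=\frac{\Gamma(3-z)\sin(\pi z/2)}{2\pi}=\frac z2+O(z^2),\tag{3}
$$

valid for $0<z<2$.

### 4.1. The behavior of $B_0$, $B_1$ and $B_2$

Let $H<1/3$ and $X\in\mathcal S_n(\beta,H)$. We drop the index $n$ and put $\eta=(\varepsilon\vee r)u^\varepsilon$. Then

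$$
u^2\kappa=\Delta,\qquad \Delta^H\kappa=r,\qquad \kappa^m\le r\le2\eta,\qquad u^{3/2}\le6r\eta .\tag{4}
$$

The bound $r\le2\eta$ holds because $u^r\ge1/2$, $u^{1/2}\ge r$, and $\varepsilon\mapsto\varepsilon u^\varepsilon$ is log-concave. For the last bound, write $u^{3/2}=r^2u^{1/6}$ if $\varepsilon\le1/6$, and $u^{3/2}=ru^{5/6}$ otherwise.

Fix $i$, and let $Y_t=(X_{(i-1+t)\Delta}-X_{(i-1)\Delta})/u$ for $t\in[0,1]$. We index the coefficients by this new time. We write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\mathcal F_{(i-1)\Delta}$.

For a smooth function $G$ that is bounded together with its derivatives, set

$$
D_0G=\tfrac12G'',\qquad D_\pm G(y)=\varepsilon u^\varepsilon\int_0^\infty\big(G(y\pm x)-G(y)\mp xG'(y)\big)x^{\varepsilon-3}dx .
$$

These operators commute with differentiation. Since $\varepsilon\int_0^1x^{\varepsilon-1}dx=1$ and $\varepsilon\le1/2$, they satisfy $\|D_jG\|_\infty\le K\|G\|_{C^2}$. Itô's formula gives

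$$
\mathbb E'G(Y_t)-G(0)=\kappa\int_0^t\mathbb E'\big[(c_sD_0+a_s^+D_++a_s^-D_-+\mathcal R_s)G(Y_s)\big]ds.\tag{5}
$$

Here, with $F_s^\circ(dx)=\varepsilon(a_s^+1_{\{x>0\}}+a_s^-1_{\{x<0\}})|x|^{-1-\beta}dx$,

$$
\mathcal R_sG(y)=u\tilde b_sG'(y)+u^2\int\big(G(y+x/u)-G(y)\big)(F_s-F_s^\circ)(dx),
$$

$$
\tilde b_s=b_s-\int_{|x|\le1}x\,(F_s-F^\circ_s)(dx)+\int_{|x|>1}x\,F_s^\circ(dx).
$$

**Lemma 1.** *Fix $\delta>0$.*

*(i) If $\|G\|_{C^1}\le K$, then $|\mathcal R_sG|\le Ku$. If also $|G'|\le K\eta$ on $[-2\delta,2\delta]$, then $|\mathcal R_sG|\le Kr\eta$ on $[-\delta,\delta]$.*

*(ii) For $t\le1$ we have $\mathbb E'(Y_t^2\wedge1)\le K\kappa$ and $\mathbb P'(|Y_t|>\delta)\le K\kappa\eta$.*

*Proof.* (i) By Assumption 1, the measure $N=|F_s-F_s^\circ|$ is at most $K\varepsilon|x|^{-1-\beta/2}dx+F_s''$. Since $\varepsilon\int_0^1x^{-\beta/2}dx=2$, we have $\int(|x|\wedge1)N(dx)\le K$ and $|\tilde b_s|\le K$. This gives the first bound.

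For $|y|\le\delta$, the drift and the jumps with $|x|\le\delta u$ contribute at most $Ku\eta$. The remaining jumps contribute at most

$$
Ku^2N(|x|>\delta u)\le K(\varepsilon u^\varepsilon u^{\beta/2}+u^{3/2})\le Kr\eta,
$$

by (4) and $u^{\beta/2}\le u^{3/4}\le r$.

(ii) The first bound follows from (5) with $G(y)=y^2/(1+y^2)$. For the second, let $\pi(\delta)$ be the smallest constant that bounds $\mathbb P'(|Y_t|>\delta)$ almost surely for every $t\le1$. Take a smooth $G$ with values in $[0,1]$, equal to 0 on $[-\delta/2,\delta/2]$ and to 1 outside $[-\delta,\delta]$. The integrand of (5) is at most $K\eta$ when $|Y_s|\le\delta/4$, and at most $K$ always. Hence

$$
\pi(\delta)\le K\kappa\big(\eta+\pi(\delta/4)\big).
$$

After $m+1$ iterations, $\pi(\delta)\le K(\kappa\eta+\kappa^{m+1})$, and (4) concludes the proof. ∎

For $k\in\{1,2\}$, call $D_{j_1}\cdots D_{j_l}g_k$ a *word of length* $l$. The zeros of $M$ serve to gain one factor $\varepsilon$ in the next lemma when $k=2$.

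**Lemma 2.** *Let $G$ be a word of length $l\le m$. Then $G$ and each of its derivatives are bounded by $K$ on $\mathbb R$, and by $K\varepsilon u^\varepsilon$ on any fixed compact subset of $(-1,1)$. Moreover*

$$
|G(0)|+|G'(0)|\le K\varepsilon^ku^\varepsilon .\tag{6}
$$

*Proof.* The first two bounds hold for $g_k$ and are preserved by $D_0$. The global bound is also preserved by $D_\pm$. For $|y|\le1-2\delta$, the part $x\le\delta$ of $D_\pm G(y)$ is at most $\sup_{|y'|\le1-\delta}|G''(y')|$, and the part $x>\delta$ is at most $K\varepsilon u^\varepsilon$. The same applies to the derivatives, so the local bound is preserved too. This also proves (6) for $k=1$.

Let $k=2$. Suppose that the word contains $j_\pm$ factors $D_\pm$, and put $j=j_++j_-$. If $j=0$, then $G$ vanishes near 0, so we assume $j\ge1$. The operator $D_\pm$ multiplies $e^{i\xi y}$ by

$$
-\varepsilon\Gamma(-\beta)\,u^\varepsilon|\xi|^\beta e^{\pm i\pi\varepsilon\,\mathrm{sign}(\xi)/2},
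$$

and $\varepsilon\Gamma(-\beta)$ is bounded. Put $I(s)=\int_0^\infty\xi^s\hat g_2(\xi)d\xi$. Since $\hat g_2$ is even, Fourier inversion yields

$$
|G(0)|\le Ku^\varepsilon|I(2l-j\varepsilon)|,\qquad |G'(0)|\le Ku^\varepsilon\Big|\sin\frac{\pi\varepsilon(j_+-j_-)}2\Big|\,|I(2l+1-j\varepsilon)| .
$$

To compute $I(s)$ for $s>0$, insert a factor $e^{-t\xi}$, exchange the integrals and let $t\downarrow0$. As $g_2$ vanishes near 0, this gives

$$
I(s)=-2\Gamma(s+1)\sin\frac{\pi s}2\int_0^\infty g_2(x)x^{-s-1}dx=-2\Gamma(s+1)\sin\frac{\pi s}2\,(2-s)M(2-s),
$$

where we used (1). So $I$ has double zeros at $2,4,\dots,2m$ and zeros at $3,5,\dots,2m+1$. This proves (6). ∎

**Proposition 1.** *We have $\mathbb E|B_0-C-u^\varepsilon M(\varepsilon)A|\le K\sqrt\kappa$ and, for $k=1,2$,*

$$
\mathbb E\big|B_k-\varepsilon^ku^\varepsilon M(\varepsilon)A\big|\le Ku^\varepsilon\big(\varepsilon^k\sqrt\kappa+r(\varepsilon\vee r)\big).
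$$

*Proof.* Let $k\in\{1,2\}$ and $\zeta=\varepsilon^ku^\varepsilon\sqrt\kappa+r\eta$. Let $G$ be a word of length at most $m$. We use Taylor's formula on $\{|Y_s|\le1/4\}$ and the global bounds on its complement. Lemmas 1 and 2 then give

$$
\mathbb E'|G(Y_s)-G(0)|\le K(\varepsilon^ku^\varepsilon\sqrt\kappa+\kappa\eta),\qquad \mathbb E'|\mathcal R_sG(Y_s)|\le Kr\eta .\tag{7}
$$

Let $T_l$ be the smallest constant that bounds $|\mathbb E'[V_s(G(Y_s)-G(0))]|$ almost surely, for all $s\le1$, all $V\in\{c,a^+,a^-\}$ and all words $G$ of length $l$. By (7), $T_m\le K(\zeta+\kappa\eta)$.

For $l<m$, write $V_s=V_0+(V_s-V_0)$. By Assumption 2, (7) and $\Delta^H\kappa=r$, the second part contributes at most $K\zeta$. The factor $V_0$ can be taken out of $\mathbb E'$, and (5), (6) and (7) give

$$
|\mathbb E'G(Y_s)-G(0)|\le K\kappa(\varepsilon^ku^\varepsilon+T_{l+1}+r\eta).
$$

Hence $T_l\le K(\zeta+\kappa T_{l+1})$. It follows that $T_1\le K(\zeta+\kappa^m\eta)\le K\zeta$.

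We have $D_0g_k(0)=0$ and, by (1), $D_\pm g_k(0)=\varepsilon^ku^\varepsilon M(\varepsilon)$. Consider

$$
U_i=u^2g_k(Y_1)-\varepsilon^ku^\varepsilon M(\varepsilon)\,\Delta\int_0^1a_s\,ds .
$$

Formula (5) for $g_k$ gives $|\mathbb E'U_i|\le K\Delta(T_1+r\eta)\le K\Delta\zeta$. Since $g_k=0$ on $[-1,1]$, Lemma 1 gives

$$
\mathbb E'U_i^2\le K\big(\Delta u^2\eta+\Delta^2\varepsilon^{2k}u^{2\varepsilon}\big)\le K\Delta\zeta^2,
$$

because $u^2=r^3\le2r^2\eta$ and $\Delta\le\kappa$. The variables $U_i-\mathbb E'U_i$ are martingale differences. Therefore $\mathbb E|\sum_iU_i|\le K\zeta$, which is the claim.

For $k=0$, the functions $D_jg_0$ are uniformly bounded and Lipschitz, with $D_0g_0(0)=1$ and $D_\pm g_0(0)=u^\varepsilon M(\varepsilon)$. Take $U_i=u^2g_0(Y_1)-\Delta\int_0^1(c_s+u^\varepsilon M(\varepsilon)a_s)ds$. By (5) and Lemma 1,

$$
|\mathbb E'U_i|\le K\Delta(\sqrt\kappa+u),\qquad \mathbb E'U_i^2\le K(u^4\kappa+\Delta^2)\le K\Delta u^2 .
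$$

We conclude in the same way, since $u\le r\le\kappa$. ∎

### 4.2. The densities when $\beta$ is close to 2

**Lemma 3.** *Let $p$ be the density with characteristic function $\exp(-\frac12\xi^2(s_0+s_1|\xi|^{-\varepsilon}))$. Assume that $\varepsilon\le1/2$, that $s_0\ge0$ is bounded, and that $s_1$ is bounded away from 0 and $\infty$. Then $p(x)\ge\varepsilon(1+|x|)^{-3}/K$ for all $x$. Moreover $p(x)\ge(1-o(1))\,s_1\varepsilon|x|^{-3}/2$ as $\varepsilon\to0$ and $|x|\to\infty$.*

*Proof.* By (3), the Lévy density is $s_1\gamma(\varepsilon)|x|^{\varepsilon-3}$. The jumps larger than 1 in absolute value have total rate at most $K\varepsilon$. The rest of the variable is centered, with variance at most $K$. Keep only the event that there is exactly one large jump and that the rest is at most $\sqrt{|x|}$ in absolute value. For $|x|\ge4$, Chebyshev's inequality gives

$$
p(x)\ge e^{-K\varepsilon}(1-K/|x|)\,s_1\gamma(\varepsilon)\big(|x|+\sqrt{|x|}\big)^{-3}.
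$$

This proves both claims for large $|x|$. Finally, $p$ is a scale mixture of centered normal densities, so it is nonincreasing in $|x|$. ∎

Let $\varphi$ be the standard normal density. Let $\varphi_1,\varphi_2,\varphi_3$ be the functions with Fourier transforms

$$
\tfrac12\xi^2\log|\xi|\,e^{-\xi^2/2},\qquad -\tfrac14\xi^2\log^2|\xi|\,e^{-\xi^2/2},\qquad \tfrac18\xi^4\log^2|\xi|\,e^{-\xi^2/2}.
$$

**Lemma 4.** *(i) The functions $\varphi_k$ are bounded and, for a constant $c_*$, as $|x|\to\infty$,*

$$
\varphi_1(x)=\frac1{2|x|^3}+O(x^{-4}),\qquad \varphi_2(x)=\frac{\log|x|+c_*}{2|x|^3}+O(x^{-4}),\qquad \varphi_3(x)=O(x^{-4}).
$$

*(ii) Let $p$ have characteristic function $e^{-\xi^2V(\xi)/2}$, where $V(\xi)=(1+\lambda_0)(1-s+s|\xi|^{-\varepsilon'})$ with $s\in[0,1]$, $0<\varepsilon'\le2\varepsilon$ and $|\lambda_0|\le\varepsilon$. Put $\lambda_1=s\varepsilon'$ and $\lambda_2=s\varepsilon'^2$. For $\varepsilon$ small enough,*

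$$
\big|p-\varphi-\tfrac12\lambda_0\varphi''-\lambda_1\varphi_1-\lambda_2\varphi_2-\lambda_1^2\varphi_3\big|(x)\le K(\varepsilon^3+\varepsilon|\lambda_0|)(1+|x|)^{-11/4}.
$$

*Proof.* We use a standard estimate. Let $\nu>0$, and suppose that $|(\xi\partial_\xi)^k\hat G(\xi)|\le|\xi|^\nu e^{-|\xi|}$ for $\xi\ne0$ and $0\le k\le k_0$, where $k_0>\nu+1$. Then

$$
|G(x)|\le K(1+|x|)^{-1-\nu}.\tag{8}
$$

To see this for $|x|\ge1$, split the inversion integral smoothly at $|\xi|=1/|x|$. Bound the inner part directly, and integrate the outer part by parts $k_0$ times.

(i) Boundedness is clear, and (8) with $\nu=3$ gives the claim for $\varphi_3$. For complex $|z|<1$, let $S_z$ be the tempered distribution with Fourier transform $-|\xi|^{2-z}/2$. It is analytic in $z$, and by (3) it equals $\gamma(z)|x|^{z-3}$ away from the origin.

Split $S_z$ into a compactly supported distribution and a smooth function. The convolution of the first part with $\varphi$ decays faster than any power. To the second we apply Taylor's formula, whose linear term integrates to 0 against $\varphi$. We obtain

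$$
S_z*\varphi(x)=\gamma(z)|x|^{z-3}+O(x^{-4}),
$$

uniformly in $|z|\le1/2$. The functions $\varphi_1$ and $\varphi_2$ are the coefficients of $z$ and $z^2$ in $S_z*\varphi$, so Cauchy's formula gives the result.

(ii) Let $N(\xi)=(|\xi|\vee|\xi|^{-1})^{1/12}$. For small $\varepsilon$, Taylor's formula in $\varepsilon'$ gives $V-1=O(\varepsilon N)$ and

$$
V-1=\lambda_0-\lambda_1\log|\xi|+\tfrac12\lambda_2\log^2|\xi|+O\big((\varepsilon^3+\varepsilon|\lambda_0|)N\big).
$$

The error bounds persist when $\xi\partial_\xi$ is applied up to three times.

Now expand $y\mapsto e^{-\xi^2(1+y)/2}$ to second order, with integral remainder, and substitute $y=V-1$. Note that $\xi^2(V\wedge1)\ge|\xi|^{3/2}/2$ for $|\xi|\ge1$. The Fourier transform of the difference in (ii), divided by $K(\varepsilon^3+\varepsilon|\lambda_0|)$, then satisfies the hypothesis of (8) with $\nu=7/4$ and $k_0=3$. ∎

### 4.3. Changing the speed

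We use the following special case of the superposition principle of Röckner, Xie and Zhang [17]. Let $\mathcal L$ be the generator of a symmetric Lévy process with a finite first moment, and let $\tau(t,x)\ge0$ be bounded and Borel. Let $(\mu_t)_{t\le1}$ be a weakly continuous family of probability measures such that

$$
\mu_t(G)=\mu_0(G)+\int_0^t\mu_s\big(\tau(s,\cdot)\mathcal LG\big)ds,\qquad G\in C_c^2(\mathbb R).\tag{9}
$$

Then the martingale problem for $\tau(t,\cdot)\mathcal L$ has a càdlàg solution $Y$ whose marginal laws are $\mu_t$. By [8, Theorem II.2.42], $Y$ is the Lévy process run at speed $\tau(t,Y_{t-})$.

The stable process to be compared with (2) is the one whose exponent is tangent to $\Psi_1$ at a frequency $1/u$. For $R\in[1,\sqrt n]$, put

$$
u=R/\sqrt n,\qquad v=\rho+(1-\rho)u^\varepsilon,\qquad \rho'=\rho/v,\qquad \varepsilon_0=(1-\rho')\varepsilon ,
$$

and let $X^0$ have exponent $\frac12v\xi^2|u\xi|^{-\varepsilon_0}$.

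**Proposition 2.** *There is a constant $K_0$, depending only on $\rho$, with the following property. Suppose that $\varepsilon\log n\le1$ and $K_0\varepsilon R^2\le1$. Then for $j=0,1$ the process $X^j$ can be run at a speed with $|\tau_t-1|\le K\varepsilon R^2$ in such a way that its $n$ increments are i.i.d. and the $\chi^2$-divergence of their common law from the law of $\Delta_1^nX^{1-j}$ is at most $K\varepsilon^3/R^2$.*

*Proof.* We may assume that $\varepsilon\le1/8$. Note that $R^\varepsilon\le e^{1/2}$ and $u^\varepsilon\ge e^{-1/2}$, so that $v$ and $1-\rho'$ are bounded below. Measure time in units of $\Delta_n$ and space in units of $\sqrt{\Delta_n}$. The two exponents become

$$
\psi_0=\tfrac12v\xi^2|R\xi|^{-(1-\rho')\varepsilon},\qquad \psi_1=\tfrac12v\xi^2\big(\rho'+(1-\rho')|R\xi|^{-\varepsilon}\big).
$$

Let $\mathcal L_j$ and $p_t^j$ be the corresponding generators and densities. By Lemma 3,

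$$
p_t^j(x)\ge\varepsilon(1+|x|)^{-3}/K,\qquad 1/2\le t\le1.\tag{10}
$$

*Step 1: comparing the exponents.* With $z=\varepsilon\log|R\xi|$ we have

$$
\psi_1/\psi_0=Q(z):=\rho'e^{(1-\rho')z}+(1-\rho')e^{-\rho'z}.
$$

Here $Q(0)=1$, $Q'(0)=0$, $1\le Q\le e^{|z|}$ and $|Q^{(k)}|\le Q$. So $Q-1$ and $1/Q-1$ have a double zero at 0, and their first three derivatives are bounded by $Ke^{|z|}$. Since $\xi\partial_\xi=\varepsilon\partial_z$, the function $\Theta=\psi_{1-j}/\psi_j-1$ satisfies

$$
|(\xi\partial_\xi)^k\Theta|\le K\varepsilon^2\big(|R\xi|\vee|R\xi|^{-1}\big)^{1/4},\qquad 0\le k\le3.
$$

Next,

$$
e^{-\psi_{1-j}}-e^{-\psi_j}=-\psi_j\Theta E,\qquad E=\int_0^1e^{-s\psi_0-(1-s)\psi_1}ds .
$$

We have $|(\xi\partial_\xi)^k\psi_j|\le K\psi_j$, and $\psi_j\ge|\xi|^{3/2}/K$ for $|\xi|\ge1$. Hence $|(\xi\partial_\xi)^kE|\le Ke^{-|\xi|}$ for $k\le3$.

Fix a smooth even function $\chi$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define real functions $q$, $d_{\rm hi}$ and $d_{\rm lo}$ by

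$$
\hat q=(1-\chi(R\xi))\Theta E,\qquad \hat d_{\rm hi}=-\psi_j\hat q,\qquad \hat d_{\rm lo}=-\chi(R\xi)\psi_j\Theta E .
$$

Then $q$ is a Schwartz function, and

$$
d_{\rm hi}=\mathcal L_jq,\qquad \int d_{\rm hi}=0,\qquad p_1^{1-j}=p_1^j+d_{\rm hi}+d_{\rm lo}.
$$

*Step 2: producing the high frequencies.* By Step 1, for $k\le3$,

$$
|\partial_\xi^k\hat q|+|\partial_\xi^k\hat d_{\rm hi}|\le K\varepsilon^2|R\xi|^{1/4}|\xi|^{-k}e^{-|\xi|/2}1_{\{|\xi|\ge1/R\}}.
$$

For $k=0$ and $k=3$, the integral of the right side is at most $K\varepsilon^2R^2$. Fourier inversion and (10) therefore give

$$
|q(x)|+|d_{\rm hi}(x)|\le K\varepsilon^2R^2(1+|x|)^{-3}\le K\varepsilon R^2p_t^j(x),\qquad 1/2\le t\le1.\tag{11}
$$

Take a smooth $\theta:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and has $\theta(1)=1$. Set

$$
\tilde p_t=p_t^j+\theta(t)d_{\rm hi},\qquad \tau(t,x)=\frac{p_t^j(x)+\theta'(t)q(x)}{\tilde p_t(x)},
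$$

so that $\tau=1$ for $t\le1/2$. If $K_0$ is large, (11) shows that $\tilde p_t$ is a probability density and that $|\tau-1|\le K\varepsilon R^2\le1/2$. Moreover

$$
\partial_t\tilde p_t=\mathcal L_j(p_t^j+\theta'q)=\mathcal L_j(\tau\tilde p_t).
$$

As $\mathcal L_j$ is symmetric, this is (9) with $\mu_0$ the unit mass at 0. We obtain a process on $[0,1]$ with speed $\tau$ and terminal density $p_1^{1-j}-d_{\rm lo}$. We concatenate $n$ independent copies of it and return to the original units.

*Step 3: bounding the low frequencies.* By Step 1 and $\varepsilon\le1/8$, for $k\le2$,

$$
|\partial_\xi^k\hat d_{\rm lo}|\le K\varepsilon^2|\xi|^{2-k}|R\xi|^{-3/8}1_{\{|\xi|\le2/R\}}.
$$

In particular, $\hat d_{\rm lo}$ is $C^1$ and has a square integrable weak second derivative. Plancherel's identity gives

$$
\int d_{\rm lo}^2\le K\varepsilon^4R^{-5},\qquad \int x^4d_{\rm lo}^2\le K\varepsilon^4R^{-1}.
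$$

Using (10) and $(1+|x|)^3\le K(R^3+x^4/R)$, we conclude that $\int d_{\rm lo}^2/p_1^{1-j}\le K\varepsilon^3/R^2$. ∎

### 4.4. Proof of the theorems

*Proof of Theorem 1.* The bound is trivial if $\varepsilon<r_n$. Otherwise put $J=u_n^\varepsilon M(\varepsilon)A$, which is bounded. By Proposition 1, the three variables

$$
|B_0-C-J|,\qquad \Big|\frac{B_1}{\varepsilon J}-1\Big|1_{\{A\ge1/L\}},\qquad \Big|\frac{B_2}{\varepsilon^2J}-1\Big|1_{\{A\ge1/L\}}
$$

have expectations at most $K(\sqrt{\kappa_n}+r_n/\varepsilon)$. If $A\ge1/L$ and all three are smaller than a sufficiently small multiple of $\delta$, then $|\widehat C_n-C|\le\delta$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* If $\varepsilon\ge\ell_n^{1/4}r_n$, Theorem 1 bounds $\mathbb P(\mathcal C_n\cap\Omega^{noW})$ by $K(\sqrt{\kappa_n}+\ell_n^{-1/4})$. If $\varepsilon<\ell_n^{1/4}r_n$, Proposition 1 gives $\mathbb E|B_2|\le K\ell_n^{1/2}r_n^2$ for large $n$, so $\mathbb P(\mathcal C_n)\le K\ell_n^{-1/2}$. This proves the first claim.

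Now let $\varepsilon\ge\ell_nr_n$. By the previous proof, outside an event of uniformly vanishing probability, $\Omega^W$ implies

$$
\widehat C_n>\frac1{2L},\qquad B_2\ge\frac{\varepsilon^2u_n^\varepsilon}{2L}\ge\ell_nr_n\,\frac{\varepsilon u_n^\varepsilon}{2L}.
$$

It remains to check that $\varepsilon u_n^\varepsilon/r_n\to\infty$ uniformly. This holds at $\varepsilon=(\ell_n\wedge\log n)r_n$ and at $\varepsilon=1/2$, and hence between these points by log-concavity. ∎

*Proof of Theorem 3.* Apply Proposition 2 with $R^2=1/\kappa_n$, that is, with $u=u_n$. By (4),

$$
\varepsilon R^2=\Delta_n^H\varepsilon/r_n,\qquad n\varepsilon^3/R^2=(\varepsilon/r_n)^3 .
$$

Since $\varepsilon\log n\to0$, we have $u^\varepsilon\to1$ and $\rho'\to\rho$. The $\chi^2$-divergence between the two samples is at most $(1+K\varepsilon^3/R^2)^n-1$, and the total variation distance is at most its square root. The processes are martingales because they have no drift and their jump measures are symmetric, with $\int_{|x|>1}|x|F_t(dx)$ bounded. ∎

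*Proof of Theorem 5.* Divide the increments by the constant that makes their characteristic function under $X^1$ equal to $e^{-1/2}$ at $\xi=1$, and call the results $x_1,\dots,x_n$. Since $\varepsilon\log n\to0$, this constant is $(1+o(1))\sqrt{\Delta_n}$. Under $X^1$ the $x_i$ have the density $p^1$ of Lemma 4 with

$$
V(\xi)=\rho_n+(1-\rho_n)|\xi|^{-\varepsilon},\qquad \rho_n\to\rho .
$$

Put $\lambda=(1-\rho_n)\varepsilon$ and $\theta=\rho_n(1-\rho_n)\varepsilon^2$. For $p^1$ we then have $\lambda_0=0$, $\lambda_1=\lambda$ and $\lambda_2=\lambda^2+\theta$. For a stable law we always have $\lambda_2=\lambda_1^2$. Let $\mu=\rho\sqrt{(1-\rho)h}/4$, so that

$$
\frac{n\theta^2}{16\lambda\log(1/\varepsilon)}\to\mu^2 .\tag{12}
$$

Fix $\delta\in(0,1)$ and let $x_\pm^2=2(1\pm\delta)\log(1/\varepsilon)$. We will use the identities

$$
\int_y^\infty\Big(\log\frac xy-\frac12\Big)\frac{dx}{x^3}=0,\qquad \int_y^\infty\Big(\log\frac xy-\frac12\Big)^2\frac{dx}{x^3}=\frac1{8y^2}.\tag{13}
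$$

*Step 1: the upper bound on the power.* Let $t=\log x_-+c_*+1/2$, and let $p^0$ be the stable density with $V(\xi)=|\xi|^{-\lambda-t\theta}$. By Lemma 4,

$$
d:=p^1-p^0=\theta(\varphi_2-t\varphi_1)+O\big(\varepsilon^3t(1+|x|)^{-11/4}\big).
$$

In particular $|d|\le K\varepsilon^2t(1+|x|)^{-11/4}$.

On $\{|x|\le x_-\}$ we have $p^0\ge\varphi(x_-)-K\varepsilon\ge\varepsilon^{1-\delta}/K$. This region therefore contributes $O(\varepsilon^{3+\delta}t^2)$ to $\int d^2/p^0$.

On $\{|x|>x_-\}$, Lemmas 3 and 4 give

$$
p^0\ge(1-o(1))\frac\lambda{2|x|^3},\qquad \varphi_2-t\varphi_1=\frac{\log(|x|/x_-)-1/2}{2|x|^3}+O(tx^{-4}).
$$

By (13), the leading term of $d$ contributes at most $(1+o(1))\theta^2/(8\lambda x_-^2)$. The two error terms have squared norms $O(\varepsilon^3t^2x_-^{-4})$ and $O(\varepsilon^5t^2)$ in $L^2(dx/p^0)$, which are of smaller order. By (12),

$$
\limsup_n\,n\int\frac{d^2}{p^0}\le\frac{\mu^2}{1-\delta}.\tag{14}
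$$

Lemma 3 also gives $n\int|d|^3/(p^0)^2\le Kn\varepsilon^4t^3\to0$.

Consider a subsequence along which $n\int d^2/p^0\to s^2$, with $s\ge0$. By Lyapunov's theorem and a second order expansion, the log-likelihood ratio $\sum_i\log(1+(d/p^0)(x_i))$ converges under $p^0$ to $\mathcal N(-s^2/2,s^2)$. Le Cam's third lemma and the Neyman–Pearson lemma bound the limiting power of any test of level $\alpha$ by $\Phi(s-z_\alpha)$. Letting $\delta\to0$ in (14), we obtain $\limsup\Pi_n\le\Phi(\mu-z_\alpha)$.

*Step 2: attaining the bound.* For $h=0$ the trivial randomized test suffices. Let $h>0$, so that $\varepsilon\asymp(\log n/n)^{1/3}$. Put $J=1/(8x_+^2)$ and

$$
g(x)=\big(\log(|x|/x_+)-t_n\big)1_{\{|x|>x_+\}},
$$

where $t_n$ is chosen so that $\int g\varphi_1=0$. By Lemma 4(i) and (13), $t_n\to1/2$ and

$$
\int g^2\varphi_1\sim J,\qquad \int g\varphi_2=\int g\big(\varphi_2-(\log x_++c_*+t_n)\varphi_1\big)\sim J,\qquad \int|g\varphi_3|=o(J).
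$$

For $k=1,2,3$ we also have

$$
\int|g|^k(\varphi+|\varphi''|)\le K\varepsilon^{1+\delta}x_+,\qquad \int|g|^k(1+|x|)^{-11/4}dx\le K .
$$

Take any sequence of densities as in Lemma 4(ii) with $\lambda_0=O(n^{-2/5})$ and $\lambda_1\sim\lambda$. Since $n^{-2/5}=o(\varepsilon J)$, that lemma yields

$$
\mathbb Eg(x_1)=\int g\varphi+\lambda_2J+o(\varepsilon^2J),\qquad \operatorname{Var}g(x_1)\sim\lambda J,\qquad \mathbb E|g(x_1)|^3\le K\varepsilon .
$$

Consider the statistic

$$
Z_n=\frac1{\sqrt{n\lambda J}}\sum_{i=1}^n\Big(g(x_i)-\int g\varphi-\lambda^2J\Big).
$$

Lyapunov's condition holds because $n\varepsilon J^3\to\infty$. The error in the centering is negligible because $n\varepsilon^3J$ is bounded. So $Z_n$ converges in law to $\mathcal N(0,1)$ along every such sequence of stable laws. Under $p^1$, by (12), it converges to $\mathcal N(\mu/\sqrt{1+\delta},1)$.

It remains to exclude the other stable laws. Fix $\alpha'<\alpha$, and reject when $Z_n>z_{\alpha'}$ and

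$$
\Big|\frac1n\sum_{i=1}^n\cos(\xi x_i)-\hat p^1(\xi)\Big|\le n^{-2/5}\qquad\text{for }\xi=1,2.\tag{15}
$$

By Chebyshev's inequality, (15) holds under $p^1$ with probability tending to 1. A stable law whose characteristic function differs from $\hat p^1$ by more than $2n^{-2/5}$ at 1 or at 2 satisfies (15) with probability at most $n^{-1/5}$.

For any other stable law, write $V(\xi)=(1+\lambda_0)|\xi|^{-\lambda_1}$. The values at $\xi=1,2$ force $\lambda_0=O(n^{-2/5})$ and $\lambda_1=\lambda+O(\varepsilon^2+n^{-2/5})\sim\lambda$, which is the case just treated.

The test therefore has level at most $\alpha$ for large $n$, and its power tends to $\Phi(\mu/\sqrt{1+\delta}-z_{\alpha'})$. We finish by letting $\delta\to0$ and $\alpha'\to\alpha$. ∎

*Proof of Theorem 4.* If $H<1/3$ and $\varepsilon_n/r_n\to\infty$, Theorem 1 shows that both errors of the region $\{\widehat C_n>1/(2L)\}$ tend to 0. The first claim of (ii) follows, because $\mathcal S_n(\beta,H)\subset\mathcal S_n(\beta,H')$ for $H'<1/3\le H$.

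For the lower bounds, take $\rho=1/2$ and $\varepsilon=3\varepsilon_n$ in (2). In each case below $\varepsilon\log n\to0$, and the stable process $X^0$ has index $2-(3/2+o(1))\varepsilon_n$. Both indices are thus at most $2-\varepsilon_n$ for large $n$.

The processes $X^0$ and $X^1$ satisfy Assumption 1 with $b=f=0$ and $z^\pm=1$, and with $F''$ carrying the jumps larger than 1. By (3), $(c,a)$ tends to $(0,1)$ for $X^0$ and to $(1/2,1/2)$ for $X^1$. Run them at any speed within $\Delta_n^H/10$ of 1. Since $L\ge3$, for large $n$ they satisfy both assumptions, and $\Omega^{noW}$ and $\Omega^W$, respectively, have probability 1.

If $H<1/3$ and $\varepsilon_n/r_n\to0$, Theorem 3 now gives $\mathcal E_n\to1$. If $\varepsilon_n=o((\log n/n)^{1/3})$, the same conclusion follows for every $H$ from (14) with $\mu=0$, taking for $X^0$ the stable process that corresponds to $p^0$.

Finally, suppose that $H<1/3$ and that $\varepsilon_n/r_n$ is bounded along a subsequence. Apply Proposition 2 with $R^2=\delta/\kappa_n$. For a small fixed $\delta$ and large $n$, its hypotheses hold and the speed is within $\Delta_n^H/10$ of 1. The quantity $n\varepsilon^3/R^2$ stays bounded, and so does the $\chi^2$-divergence between the samples of $\widetilde X^0$ and $X^1$. By the Cauchy–Schwarz inequality, every critical region satisfies

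$$
1-\mathbb P_{\widetilde X^0}(\mathcal C)\le K\,\mathbb P_{X^1}(\mathcal C^c)^{1/2}.
$$

The two errors therefore cannot both tend to 0. ∎
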